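# FITZPATRIFICATION AND THE CRITICAL EXPONENT IN THE NONLINEAR KATO PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=-\operatorname{div}a(x,\nabla\,\cdot)$ in $L^2(\mathbb R^n;\mathbb R^m)$, where $a$ is measurable in $x$, Lipschitz and strongly monotone in the gradient, and $a(x,0)=0$. The domain of the fitzpatrification of $S$ is $H^1$. For linear $a$, Kato's square root estimate places this domain in the interpolation class $B_p(S)$ of order $\frac12$ with $p=2$. Assuming no further regularity, we prove that the inclusion holds for all such $a$ and all $p>2$ if, and only if, $mn\le2$. So scalar equations in the plane satisfy Kato's estimate with an arbitrarily small loss in the exponent, and we show that there is no loss if $a$ is positively homogeneous. If $mn\ge3$, the inclusion fails for some $p>2$ even for some arbitrarily small Lipschitz perturbations of the Laplacian. An exponent valid for all $a$ must be at least of order $\sqrt{mn}/\log(mn)$ as $mn\to\infty$. The endpoint $p=2$ for nonhomogeneous $a$ with $mn=2$ is left open.

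## 1. Introduction

All our spaces are real. Let $S$ be a maximal monotone multifunction on a Hilbert space, with Fitzpatrick function [14]
$$\varphi_S(u,f):=\sup\nolimits_{(v,g)\in G(S)}\big[\langle u,g\rangle+\langle v,f\rangle-\langle v,g\rangle\big].$$
Simons [20] introduced the *fitzpatrification* $S_F$, whose graph is $\operatorname{dom}\varphi_S$. His surjectivity and Brezis–Haraux theorems for sums use the fact that passing from $S$ to $S_F$ changes neither the interior nor the closure of the domain or the range [20, Lemmas 5.3 and 7.1]. The domain of an elliptic operator is dense and has empty interior, so these facts do not locate $D(S_F)$. This paper is about where it lies.

There is a natural scale for this question. For $t>0$ and $1\le p\le\infty$, put
$$u_t:=(I+t^2S)^{-1}u,\qquad K_u(t):=\frac{\|u-u_t\|}{t},\qquad B_p(S):=\big\{u\colon K_u\in L^p\big((0,1),\tfrac{dt}t\big)\big\}.$$
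These are the interpolation classes of order $\frac12$ of D. Brézis [7]. They increase with $p$, and lie between $D(S)$ and its closure. The argument of [20, Lemma 7.1] gives $D(S_F)\subset B_\infty(S)$. If $S=\partial f$ then $B_2(S)=\operatorname{dom}f$, and if $S$ is linear then $B_2(S)=D(S^{1/2})$. See [10] and [15] for more recent work on nonlinear interpolation classes and fractional powers.

Now let $S=-\operatorname{div}a(x,\nabla\,\cdot)$ be as in the abstract. We will see in Theorem 2.2 that $D(S_F)=H^1$. For linear $a$, the inclusion $D(S_F)\subset B_2(S)$ is therefore the square root problem of Kato [17]. It fails for abstract forms [18]. For elliptic operators it was proved in [11] for $n=1$, in [16] for $n=2$, and in [4] and [5] in general. We know of no published treatment of rough elliptic operators that are neither linear nor subdifferentials.

Our main result, Corollary 7.3, is that
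$$D(S_F)\subset B_p(S)\ \text{ for every such $a$ and every }p>2\quad\iff\quad mn\le2 .$$
Thus the nonlinear problem has a critical dimension, although the linear and the variational problems do not.

The implication "$\Leftarrow$" is Theorem 4.3, which also gives $p=2$ for positively homogeneous $a$ when $mn\le2$. We start from a strongly convex variant of the Fitzpatrick function (Lemma 3.3) and take its conjugate relative to a cube. This leads to Theorem 3.5 on solutions with affine boundary values, and then to the Carleson estimate of Theorem 4.2. These conjugates, and the idea that their near additivity makes solutions flat, come from the work of Armstrong and Mourrat [3] on stochastic homogenization. We do not use the linear Kato theorem.

Section 5 reduces the construction of counterexamples to a finite problem about martingales of monotone sets. In Theorem 6.1 we deduce that no finite exponent works in all dimensions. So $B_\infty(S)$ is the best dimension–free class, even for uniformly elliptic scalar equations. Theorem 7.2 gives "$\Rightarrow$". Its proof adapts the lower bound of Ajtai, Komlós and Tusnády [1] for optimal matchings to the path of a planar Brownian motion. The questions that we do not settle are listed in Remark 7.4.

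## 2. The fitzpatrification of an elliptic operator

Let $E:=\mathbb R^{m\times n}$, with its Euclidean structure, and $d:=mn$. As in [20], for $z=(\xi,\eta)$ and $z'=(\xi',\eta')$ in $E\times E$ we write
$$q(z):=\xi\cdot\eta,\qquad \lfloor z,z'\rfloor:=\xi\cdot\eta'+\xi'\cdot\eta .$$

**Definition 2.1.** Let $0<\gamma\le\frac12$. A *law* (with constant $\gamma$) is a map $a\colon\mathbb R^n\times E\to E$, measurable in $x$, such that $a(x,0)=0$ and
$$q(z-z')\ge\gamma|z-z'|^2\quad\text{for all $z,z'$ in the graph of }a(x,\cdot).\tag{2.1.1}$$
It is *homogeneous* if $a(x,\lambda\xi)=\lambda a(x,\xi)$ for all $\lambda>0$.

(2.1.1) holds for some $\gamma$ exactly when $a(x,\cdot)$ is Lipschitz and strongly monotone, uniformly in $x$. We define $Su:=-\operatorname{div}a(\cdot,\nabla u)$ for those $u\in H^1(\mathbb R^n;\mathbb R^m)$ for which this distribution is in $L^2$. By the Browder–Minty theorem, $S$ is maximal monotone in $L^2$. We usually omit the variable $x$. If $u\in H^1$ then testing the equation for $u_t$ with $u_t-u$ gives
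$$K_u(t)^2+\gamma\|\nabla u_t\|^2\le\|\nabla u\|^2/(4\gamma).\tag{2.1.2}$$

**Theorem 2.2.** *For every law, $D(S_F)=H^1(\mathbb R^n;\mathbb R^m)$.*

*Proof.* If $u\in H^1$ and $v\in D(S)$ then
$$\langle u-v,Sv\rangle\le\|a(\nabla v)\|\|\nabla u\|-\gamma\|a(\nabla v)\|^2\le\|\nabla u\|^2/(4\gamma),$$
so $\varphi_S(u,0)<\infty$. Conversely, let $\varphi_S(u,f)<\infty$ and $v:=(I+t^2S)^{-1}(u/2)$. Then $\|v\|\le\|u\|$ and $u-v=v+2t^2Sv$, from which
$$\gamma\|\nabla v\|^2+2t^2\|Sv\|^2\le\langle u-v,Sv\rangle\le\varphi_S(u,f)+\|u\|\|f\|.$$
So, as $t\to0$, $v$ is bounded in $H^1$ and tends to $u/2$ in $L^2$. □

**Remark 2.3.** For any maximal monotone $S$, using the point $\big(u_t,(u-u_t)/t^2\big)$ in the definition of $\varphi_S$ gives
$$K_u(t)^2\le\varphi_S(u,f)-\langle u,f\rangle+t\|f\|K_u(t).$$
Hence $D(S_F)\subset B_\infty(S)$. Compare [20, Lemma 7.1] and [9].

## 3. Conjugates relative to a cube

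In this section $m$ and $n$ are arbitrary. Here and in Section 4, $C$ and $c$ denote positive constants depending only on $m,n,\gamma$ and the exponent $p$, when there is one.

**Notation 3.1.** If $Q$ is a cube then $\ell(Q)$ is its side, $\langle F\rangle_Q$ is the mean of $F$ over $Q$, and $\|F\|_Q^2:=\langle|F|^2\rangle_Q$. We write $\mathcal D_l(Q)$ for the partition of $Q$ into dyadic cubes of side $2^{-l}\ell(Q)$, and $P_l$ for averaging over these cubes. We define the seminorm
$$\beta_Q(F):=\sum\nolimits_{l\ge1}2^{-l}\|P_lF-\langle F\rangle_Q\|_Q .$$
A *solution* on $Q$ is a function $f\in H^1(Q;\mathbb R^m)$ with $\operatorname{div}a(\nabla f)=0$. For $\zeta\in E$, $F^Q_\zeta$ is the gradient of the solution with boundary values $x\mapsto\zeta x$.

Lemma 3.2(a) is a form of the multiscale Poincaré inequality of [2, Chapter 1].

**Lemma 3.2.** (a) *If $f\in H^1(Q)$ and $\langle\nabla f\rangle_Q=0$ then $\|f-\langle f\rangle_Q\|_Q\le C\ell(Q)\beta_Q(\nabla f)$.*

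(b) *If $2\le p<\infty$ then $\sum_R|R|\beta_R(F)^p\le C\int_Q|F|^p$, where $R$ runs over the dyadic subcubes of $Q$.*

*Proof.* (a) Solve the Neumann problem $-\Delta w=f-\langle f\rangle_Q$. Expansion in cosines gives $\|\nabla^2w\|_Q=\|f-\langle f\rangle_Q\|_Q$. Now
$$\|f-\langle f\rangle_Q\|_Q^2=\langle\nabla f\cdot\nabla w\rangle_Q=\sum\nolimits_{l\ge1}\big\langle P_l\nabla f\cdot(P_l-P_{l-1})\nabla w\big\rangle_Q,$$
and $\|(P_l-P_{l-1})\nabla w\|_Q\le C2^{-l}\ell(Q)\|\nabla^2w\|_Q$ by Poincaré's inequality.

(b) For $p=2$, the sum is at most
$$\sum_{l\ge1}2^{-l}\sum_{k\ge0}\int_Q|P_{k+l}F-P_kF|^2\le\sum_{l\ge1}l2^{-l}\int_Q|F|^2.$$
Since $\beta_R(F)\le\|F\|_\infty$, the Marcinkiewicz theorem gives the rest. □

The next lemma modifies the Fitzpatrick function so as to make it strongly convex. By [3, Theorem 2.9], one could even use a self–conjugate function, and hence an LC–function in the sense of [20], but the following explicit one is enough.

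**Lemma 3.3.** *Let*
$$h(x,z):=q(z)+\sup\nolimits_w\big[\tfrac\gamma2|z-w|^2-q(z-w)\big],$$
*where $w$ runs over the graph of $a(x,\cdot)$. Then $h(x,\cdot)-\frac\gamma2|\cdot|^2$ is convex, $\frac\gamma2|z|^2\le h(x,z)\le C|z|^2$, and $h\ge q$, with equality on the graph.*

*Proof.* We have
$$h(z)-\tfrac\gamma2|z|^2=\sup\nolimits_w\big[\lfloor z,w\rfloor-\gamma z\cdot w+\tfrac\gamma2|w|^2-q(w)\big].$$
This is convex. It is nonnegative (take $w=0$), and it is at most $C|z|^2$ since $q(w)\ge\gamma|w|^2$. Taking $w$ with the same first component as $z$ gives $h\ge q$, and (2.1.1) gives equality on the graph. □

Let $\mathcal S(Q)$ be the closed subspace of $L^2(Q;E\times E)$ consisting of the pairs $(\nabla v,g)$ with $v\in H^1(Q)$ and $\operatorname{div}g=0$. Following [3], define
$$\mu_Q(y):=\max_{Y\in\mathcal S(Q)}\big\langle\lfloor y,Y\rfloor-h(Y)\big\rangle_Q\qquad(y\in E\times E).$$
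By strong convexity, there is a unique maximizer $Y_Q(y)$, and
$$\tfrac\gamma2\|Z-Y_Q(y)\|_Q^2\le\mu_Q(y)-\big\langle\lfloor y,Z\rfloor-h(Z)\big\rangle_Q\qquad(Z\in\mathcal S(Q)).\tag{3.3.1}$$
It follows that $\|Y_Q(y)-Y_Q(y')\|_Q\le|y-y'|/\gamma$. Also $Y_Q(0)=0$. So $\mu_Q$ is convex and differentiable, and its gradient with respect to $\lfloor\cdot,\cdot\rfloor$ is the Lipschitz map $y\mapsto\langle Y_Q(y)\rangle_Q$. Using constant $Y$ for the lower bound, we have $c|y|^2\le\mu_Q(y)\le C|y|^2$.

If $|\zeta|\le2$, we can therefore minimize $\mu_Q(\zeta,\eta)-\zeta\cdot\eta$ over $\eta$. This produces a point $y=(\zeta,\eta)$ such that
$$\text{the first component of $\langle Y_Q(y)\rangle_Q$ is $\zeta$.}\tag{3.3.2}$$
All these points lie in a fixed closed ball $B\subset E\times E$ of radius $C$. Put $\Theta(Q):=\int_B\mu_Q^2$, so that $0\le\Theta\le C$. If $\mathcal P$ is a finite partition of $Q$ into dyadic subcubes, put
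$$\Delta(\mathcal P):=\sum_{R\in\mathcal P}\frac{|R|}{|Q|}\Theta(R)-\Theta(Q).$$

**Lemma 3.4.** *$\Delta(\mathcal P)\ge0$. Further, for each $\varepsilon>0$ there is $\theta=\theta(\varepsilon,m,n,\gamma)>0$ such that, if $\Delta(\mathcal P)\le\theta$, $y\in B$ and $Y:=Y_Q(y)$, then*
$$\sum_{R\in\mathcal P}\frac{|R|}{|Q|}\Big(\|Y-Y_R(y)\|_R^2+|\langle Y\rangle_R-\langle Y\rangle_Q|^2\Big)\le\varepsilon.\tag{3.4.1}$$

*Proof.* Since $Y|_R\in\mathcal S(R)$, (3.3.1) gives
$$\tfrac\gamma2\sum|R|\,\|Y-Y_R(y)\|_R^2\le\sum|R|\big(\mu_R(y)-\mu_Q(y)\big).\tag{3.4.2}$$
In particular, the right hand side is nonnegative. Since $\mu_R^2-\mu_Q^2=(\mu_R-\mu_Q)^2+2\mu_Q(\mu_R-\mu_Q)$ and $\mu_Q\ge0$,
$$\sum|R|\,\|\mu_R-\mu_Q\|_{L^2(B)}^2\le|Q|\Delta(\mathcal P).\tag{3.4.3}$$
The functions $\mu_R-\mu_Q$ lie in a compact subset of $C^1(B)$ that depends only on $m,n,\gamma$. So, for every $\varepsilon'>0$,
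$$\sup\nolimits_B\big(|\mu_R-\mu_Q|+|\nabla\mu_R-\nabla\mu_Q|^2\big)\le\varepsilon'+C_{\varepsilon'}\|\mu_R-\mu_Q\|_{L^2(B)}^2.$$
The result follows from this, (3.4.2), (3.4.3) and the inequality
$$|\langle Y\rangle_R-\langle Y\rangle_Q|\le\|Y-Y_R(y)\|_R+|\nabla\mu_R(y)-\nabla\mu_Q(y)|.\qquad\square$$

Theorem 3.5 will be used in the stopping time argument of Theorem 4.2.

**Theorem 3.5.** *For each $\varepsilon>0$ there are $L\in\mathbb N$ and $\theta>0$, depending only on $\varepsilon,m,n,\gamma$, such that if $\Delta(\mathcal P)+\Delta(\mathcal D_L(Q))\le\theta$ and $|\zeta|\le2$ then*
$$\sum\nolimits_{R\in\mathcal P}|R|\,\big|\langle F^Q_\zeta\rangle_R-\zeta\big|^2\le\varepsilon|Q|.$$

*Proof.* We may suppose that $\ell(Q)=1$. Choose $y=(\zeta,\eta)$ as in (3.3.2), and let $Y:=Y_Q(y)$ and $Z:=\big(F^Q_\zeta,a(F^Q_\zeta)\big)\in\mathcal S(Q)$. The boundary condition gives $\langle q(Z-y)\rangle_Q=0$. Since $h(Z)=q(Z)$, we obtain $\langle\lfloor y,Z\rfloor-h(Z)\rangle_Q=q(y)$. Since $h(Y)\ge q(Y)$, we also have $\mu_Q(y)\le q(y)-\langle q(Y-y)\rangle_Q$. Thus, from (3.3.1),
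$$\tfrac\gamma2\|Z-Y\|_Q^2\le|\langle q(Y-y)\rangle_Q|.\tag{3.5.1}$$

Take $\theta$ so small that (3.4.1) holds, with a number $\varepsilon_1$ in place of $\varepsilon$, for both $\mathcal P$ and $\mathcal D_L(Q)$. Write $Y-y=(\nabla v,g)$ with $\langle v\rangle_Q=0$. By (3.3.2), $\langle\nabla v\rangle_Q=0$. So Lemma 3.2(a) and (3.4.1) give $\|v\|_Q\le C(\sqrt{\varepsilon_1}+2^{-L})$.

Let $\sigma\in[2^{-L},\frac14]$ be a power of $2$ and $\chi:=\min\{1,\operatorname{dist}(\cdot,\partial Q)/\sigma\}$. Since $\operatorname{div}g=0$,
$$\Big|\int_Q\chi\,\nabla v\cdot g\Big|\le C\|v\|_Q/\sigma.$$
Up to a null set, $\{\chi<1\}$ is a union of cubes of $\mathcal D_L(Q)$, and its measure is at most $C\sigma$. As $\|Y_R(y)\|_R\le C$, (3.4.1) shows that the integral of $|Y-y|^2$ over this set is at most $C(\sigma+\varepsilon_1)$. Consequently,
$$\|Z-Y\|_Q^2\le C\big(\sigma+\varepsilon_1+(\sqrt{\varepsilon_1}+2^{-L})/\sigma\big).$$
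We make this small by choosing first $\sigma$, and then $L$ and $\varepsilon_1$. The result now follows from (3.3.2) and (3.4.1) for $\mathcal P$. □

## 4. The case $mn\le2$

We start with a form of Meyers's estimate [19].

**Lemma 4.1.** *There exists $p_0=p_0(m,n,\gamma)>2$ such that, for $2\le p\le p_0$,*
$$\big\langle|F^Q_\zeta-F^Q_{\zeta'}|^p\big\rangle_Q\le C|\zeta-\zeta'|^p.$$

*Proof.* By (2.1.1), $\xi\mapsto\xi-\gamma a(\xi)$ has Lipschitz constant at most $\sqrt{1-2\gamma^2}$. Let $\Pi$ be the orthogonal projection onto the gradients of $H^1_0(Q)$. By reflection, $\Pi$ is given by Riesz transforms on a torus, so it is bounded on $L^4$. By interpolation, its norm on $L^p$ tends to $1$ as $p\downarrow2$. Thus $F\mapsto\zeta+\Pi(F-\gamma a(F))$ is a strict contraction of $L^p$ for $p$ near $2$. Its fixed point is $F^Q_\zeta$. □

The next quantity measures how nearly affine a solution of given slope can be:
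$$\Gamma_R(\xi):=\inf\big\{\beta_R(\nabla f)\colon f\text{ is a solution on }R,\ \langle\nabla f\rangle_R=\xi\big\}.$$
Using $F^R_\xi$, we see that $\Gamma_R(\xi)\le C|\xi|$.

**Theorem 4.2.** *Let $mn\le2$. Suppose that either $2<p<\infty$, or $p=2$ and $a$ is homogeneous. Then, for every cube $Q_0$ and every $r>0$,*
$$\sum\nolimits_R|R|\sup\nolimits_{|\xi|\le r}\Gamma_R(\xi)^p\le Cr^p|Q_0|,$$
*where $R$ runs over the dyadic subcubes of $Q_0$.*

*Proof.* Replacing $a$ by $a(x,r\xi)/r$, we may suppose that $r=1$. Since $\Gamma_R(\xi)\le C|\xi|$, we may also suppose that $p\le p_0$. Let $D:=\{\zeta\in E\colon|\zeta|\le2\}$.

Suppose first that $p>2$. Since $d\le2$, we can fix $\sigma$ with $d/p<\sigma<1$. For continuous $\Psi$ on $D$ with $\Psi(0)=0$, write
$$[\Psi]^p:=\iint_{D\times D}\frac{|\Psi(\zeta)-\Psi(\zeta')|^p}{|\zeta-\zeta'|^{d+\sigma p}}\,d\zeta\,d\zeta'.$$
By the fractional Morrey inequality [12, Theorem 8.2], the $C^{\sigma-d/p}$ norm of $\Psi$ is at most $C[\Psi]$. Since $|\zeta-\zeta'|^{p-d-\sigma p}$ is integrable, Lemmas 3.2(b) and 4.1, applied to $F^Q_\zeta-F^Q_{\zeta'}$, give for every cube $Q$
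$$\sum\nolimits_{R\subset Q}|R|\sup\nolimits_{\zeta\in D}\beta_R(F^Q_\zeta)^p\le C|Q|.\tag{4.2.1}$$

Next, let $\Psi^Q_R(\zeta):=\langle F^Q_\zeta\rangle_R-\zeta$. In the same way, $\sum_{R\in\mathcal P}|R|[\Psi^Q_R]^p\le C|Q|$ for every partition $\mathcal P$ of $Q$. By compactness, for every $\varepsilon>0$,
$$\sup\nolimits_D|\Psi|\le\varepsilon[\Psi]+C_\varepsilon\|\Psi\|_{L^2(D)}.$$
Combining these facts with Theorem 3.5, we obtain $L$ and $\theta$ such that
$$\Delta(\mathcal P)+\Delta(\mathcal D_L(Q))\le\theta\quad\Longrightarrow\quad\sum\nolimits_{R\in\mathcal P}|R|\sup\nolimits_D|\Psi^Q_R|^2\le\tfrac12|Q|.\tag{4.2.2}$$

Fix $k$, and consider the dyadic subcubes of $Q_0$ of generation at most $k$. If $Q$ is one of these, its *successors* are the maximal such cubes $R\subset Q$ with $\sup_D|\Psi^Q_R|>1$. They are proper subcubes, since $\Psi^Q_Q=0$. Complete them to a partition $\mathcal P_Q$ of $Q$ by adding cubes of generation $k$. By (4.2.2), the successors have total measure at most
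$$\tfrac12|Q|+\theta^{-1}|Q|\big(\Delta(\mathcal P_Q)+\Delta(\mathcal D_L(Q))\big).\tag{4.2.3}$$
Let $\mathcal T$ consist of $Q_0$, its successors, their successors, and so on. The numbers $s_j:=\sum_{R\in\mathcal D_j(Q_0)}|R|\Theta(R)$ increase and are at most $C|Q_0|$. By telescoping,
$$\sum_{Q\in\mathcal T}|Q|\Delta(\mathcal P_Q)=s_k-s_0,\qquad\sum_{Q\in\mathcal T}|Q|\Delta(\mathcal D_L(Q))\le\sum_{j\ge0}(s_{j+L}-s_j)\le CL|Q_0|.$$
Summing (4.2.3) over $\mathcal T$ therefore gives $\sum_{Q\in\mathcal T}|Q|\le C|Q_0|$.

Let $R$ have generation at most $k$, and let $Q$ be the smallest member of $\mathcal T$ containing it. Then $\sup_D|\Psi^Q_R|\le1$. If $|\xi|\le1$, the map $\zeta\mapsto\xi-\Psi^Q_R(\zeta)$ sends $D$ into itself. Brouwer's theorem gives $\zeta\in D$ with $\langle F^Q_\zeta\rangle_R=\xi$, and so
$$\Gamma_R(\xi)\le\sup\nolimits_{\zeta\in D}\beta_R(F^Q_\zeta).$$
We now sum (4.2.1) over $\mathcal T$ and let $k\to\infty$.

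If $a$ is homogeneous then $F^Q_{\lambda\zeta}=\lambda F^Q_\zeta$ for $\lambda>0$. So the supremum in (4.2.1) may be taken over $\partial D$, which is a circle or a pair of points. The embedding of $H^{3/4}$ of the circle in $L^\infty$ then gives (4.2.1) with $p=2$. The rest of the argument is unchanged. □

**Theorem 4.3.** *Let $mn\le2$ and let $a$ be a law. Suppose that either $2<p<\infty$, or $p=2$ and $a$ is homogeneous. Then*
$$\int_0^\infty K_u(t)^p\,\frac{dt}t\le C\|\nabla u\|^p\qquad(u\in H^1),$$
*where $C$ depends only on $\gamma$ and $p$. In particular, $D(S_F)\subset B_p(S)$.*

*Proof.* Let $G:=\nabla u$. Fix a translate of the dyadic grid of $\mathbb R^n$, and let $\mathcal D_k$ consist of its cubes of side $2^{-k}$, $k\in\mathbb Z$. Put
$$\alpha_R:=\ell(R)^{-1}\inf\{\|u-f\|_R\colon f\text{ is a solution on }R\},\qquad A_k:=\sum\nolimits_{R\in\mathcal D_k}|R|\alpha_R^2.$$
We first prove that
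$$\|(A_k)\|_{\ell^{p/2}}\le C\|G\|^2.\tag{4.3.1}$$
By Lemma 3.2(a), $\alpha_R\le C\beta_R(G)+C\Gamma_R(\langle G\rangle_R)$. Lemma 3.2(b), with exponent $2$, deals with the first term.

For the second, let $\Omega_j$ be the union of the dyadic cubes with $|\langle G\rangle_R|>2^{j-1}$. Let $x_{jk}$ be the sum of $|R|\Gamma_R(\langle G\rangle_R)^2$ over those $R\in\mathcal D_k$ for which $2^{j-1}<|\langle G\rangle_R|\le2^j$. Hölder's inequality and Theorem 4.2, applied to the maximal cubes with $|\langle G\rangle_R|>2^{j-1}$, give
$$\sum\nolimits_kx_{jk}^{p/2}\le|\Omega_j|^{p/2-1}\cdot C2^{jp}|\Omega_j|.$$
So $\|(x_{jk})_k\|_{\ell^{p/2}}\le C4^j|\Omega_j|$. Since $\sum_j4^j|\Omega_j|\le C\|G\|^2$ by the maximal theorem, (4.3.1) follows.

Now let $R\in\mathcal D_k$, let $f$ be a solution on $R$, and put $w:=u_t-f$. Let $\chi$ be a cutoff function supported in $R$, equal to $1$ on the concentric cube $\frac12R$, with $|\nabla\chi|\le C2^k$. Test the equation
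$$u_t-u=t^2\operatorname{div}\big(a(\nabla u_t)-a(\nabla f)\big)$$
with $\chi^2w$. From (2.1.1), $\int\chi^2(u_t-u)\cdot w\le\gamma^{-1}t^2\int|\nabla\chi|^2|w|^2$. Hence, if $2^kt\le1$,
$$\int_{\frac12R}|u_t-u|^2\le C4^{-k}|R|\alpha_R^2+C(2^kt)^2\int_R|u_t-u|^2.$$
Sum over $R$, and average over translations of the grid by a vector uniformly distributed in $[0,2^N]^n$. For $k\ge-N$, we obtain
$$2^{-n}\|u_t-u\|^2\le C4^{-k}\,\mathbb EA_k+C(2^kt)^2\|u_t-u\|^2.$$
If $c$ is small and $c/2\le2^kt\le c$, this gives $K_u(t)^p\le C\,\mathbb EA_k^{p/2}$. We integrate in $t$, use (4.3.1), and let $N\to\infty$. □

**Remark 4.4.** No exponent $p<2$ is possible. Indeed, for the Laplacian, $B_p(S)$ is the Besov space $B^1_{2,p}$, which does not contain $H^1$ when $p<2$.

## 5. Martingales of monotone sets

We now turn to counterexamples. For $0<\kappa\le1$ and $z=(\xi,\eta)$, let
$$\rho_\kappa(z):=\kappa|\xi+\eta|-|\xi-\eta|.$$
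This function is positively homogeneous and $2$–Lipschitz.

Let $\kappa<1$. By a *$\kappa$–law* we mean a law such that $\rho_\kappa(z-z')\ge0$ for all $z,z'$ in the graph of $a(x,\cdot)$. This is (2.1.1) with $\gamma=(1-\kappa^2)/(2+2\kappa^2)$. It implies that $\xi\mapsto a(x,\xi)-\xi$ has Lipschitz constant at most $2\kappa/(1-\kappa)$.

Any subset of $E\times E$ whose differences satisfy $\rho_\kappa\ge0$ extends to the graph of a map on $E$ with the same property. To see this, extend $\xi+\eta\mapsto\xi-\eta$ by Kirszbraun's theorem, and solve for $\eta$ by the contraction principle.

**Definition 5.1.** A *laminate* is a finite rooted binary tree with a finite set of *particles*. Each nonterminal node $\alpha$ carries a unit vector $\nu_\alpha\in\mathbb R^n$, its *normal*, and positive transition probabilities to its two children.

A particle *born* at a node is a martingale $z=(\xi,\eta)$, with values in $E\times E$, on the subtree rooted at that node. We require that $\xi=0$ at birth, and that at every nonterminal node $\alpha$ of the subtree the difference $(\xi',\eta')$ of the values at the two children satisfy
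$$\xi'\in\mathbb R^m\otimes\nu_\alpha\quad\text{and}\quad\eta'\nu_\alpha=0.\tag{5.1.1}$$

The *mass* of the laminate is the expected number of births along a random branch. The laminate is *$(\kappa,\delta)$–separated* if, at each terminal node, all the particles present satisfy $|z|\le1$, and any two of them satisfy $\rho_\kappa(z-z')\ge\delta$.

(5.1.1) is the usual jump condition for a gradient and a divergence–free field. Lemma 5.2 shows that a separated laminate can be substituted into itself.

**Lemma 5.2.** *Suppose that there is a $(\kappa,\delta)$–separated laminate of mass at least $N>1$, where $0<\delta\le1$. Let $s:=\delta/8$. Then there are $c_0>0$ and laminates $\mathcal L_J$ $(J\ge0)$ such that:*

(a) *A particle $z_0$ is born at the root. At each terminal node, $|z|\le2$ and $\rho_\kappa(z-z')\ge0$ for all particles $z,z'$ present.*

(b) *The first step of each particle has normal $e_1$, and takes $\xi$ to $\pm s^Je_1\otimes e_1$ with equal probabilities.*

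(c) *On every branch, the $i$th birth, if there is one, occurs at a depth $k_i$ independent of the branch, and $k_1<k_2<\cdots$.*

(d) *With probability at least $c_0$, there are at least $N^J/2$ births.*

*Proof.* Call the given laminate $\mathcal L$. By passing to the subtree of largest mass among those rooted at a first birth, we may suppose that a particle is born at the root. Let $\mathcal L_0$ have one step and one particle, with $\eta=0$, as in (b).

To obtain $\mathcal L_{J+1}$, run $\mathcal L$. Whenever a particle $z$ is born, pause and run an independent copy of $\mathcal L_J$. The particles of $\mathcal L$ stay at rest during the pauses, and those of each copy stay at rest after their pause. The particles of $\mathcal L_{J+1}$ are the sums $z+sz'$, where $z'$ belongs to the copy attached to $z$. Such a sum is born when $z'$ is. Definition 5.1 and (b) are preserved.

Each particle of $\mathcal L_J$ has the form $z_1+sz_2+\dots+s^Jz_{J+1}$, with $|z_i|\le1$. If two particles first differ in the $i$th term, then $i\le J$ and these two terms belong to the same copy of $\mathcal L$. So, at a terminal node, $\rho_\kappa$ of the difference is at least
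$$s^{i-1}\big(\delta-4s/(1-s)\big)>0.$$
This gives (a).

The number of births is the size of generation $J$ in a Galton–Watson process with bounded offspring and mean at least $N>1$. Its second moment is at most a constant, independent of $J$, times the square of its mean. So the Paley–Zygmund inequality gives (d). Finally, we arrange (c) by inserting, before births, steps at which nothing moves. □

**Theorem 5.3.** *Let $0<\kappa<1$, $0<\delta\le1$ and $1\le p<\infty$. Suppose that there is a $(\kappa,\delta)$–separated laminate of mass $N>(8/\delta)^p$. Then there are a $\kappa$–law and a compactly supported $u\in H^1$ such that $u\notin B_p(S)$.*

*Proof.* Fix $J$ and a cube $U$ of side at most $\frac12$, and let $\ell_k:=M^{-k}\ell(U)$. The symbol $o(1)$ refers to $M\to\infty$, with $J$ and $U$ fixed.

We first realize $\mathcal L_J$ in $U$. Assign the set $U$ to the root. Suppose that $U_\alpha$ has been assigned to a node $\alpha$ of depth $k$, whose first child has probability $\theta$. Let $r_\alpha$ be the $1$–periodic function equal to $1-\theta$ on $[0,\theta)$ and to $-\theta$ on $[\theta,1)$. Let $R_\alpha$ be its periodic primitive of mean zero. Divide $U_\alpha$ between the first and the second child according as $r_\alpha(x\cdot\nu_\alpha/\ell_{k+1})$ is positive or negative. Put
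$$\chi_\alpha:=\min\big\{1,\ \operatorname{dist}(\cdot,\mathbb R^n\setminus U_\alpha)/\sqrt{\ell_k\ell_{k+1}}\big\}.$$
Then $\ell_{k+1}|\nabla\chi_\alpha|\le M^{-1/2}$. The boundary of $U_\alpha$ lies in $\partial U$ and in finitely many periodic families of hyperplanes, with periods at least $\ell_k$. So $\chi_\alpha=1$ on $U_\alpha$ outside a set of measure $o(1)$. For the same reason, a bounded periodic function of $x\cdot\nu_\alpha/\ell_{k+1}$ may be replaced by its mean when integrated over $U_\alpha$, with error $o(1)$. In particular, $|U_\alpha|/|U|$ tends to the probability of $\alpha$.

Suppose that a particle has the difference $(w\otimes\nu,\eta')$ at $\alpha$, where $\nu=\nu_\alpha$. Let $\omega(x):=\ell_{k+1}\chi_\alpha(x)R_\alpha(x\cdot\nu/\ell_{k+1})$, and consider the function $\omega w$ and the field
$$g_{ij}:=\sum\nolimits_l(\eta'_{ij}\nu_l-\eta'_{il}\nu_j)\,\partial_l\omega .$$
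By antisymmetry, $\operatorname{div}g=0$. By (5.1.1), $(\nabla(\omega w),g)$ differs by $o(1)$ in $L^2$ from the increment of the particle on $U_\alpha$.

Let $z=(\xi,\eta)$ be born at $\alpha$, and regard its terminal value as a function on $U_\alpha$. Sum the above functions and fields over the subtree, and add the initial value of $\eta$ to the field. We obtain a Lipschitz function $f^z$ vanishing outside $U_\alpha$, and a divergence–free field $g^z$, with
$$(\nabla f^z,g^z)=z+o(1)\quad\text{in }L^2(U_\alpha).\tag{5.3.1}$$

On the set assigned to a terminal node, choose $a(x,\cdot)$ so that its graph contains $z-z_0$ for all the particles $z$ present. By Lemma 5.2(a), this can be done with a $\kappa$–law. On $U$, put $u:=-f^{z_0}$. For large $M$, $\int_U|\nabla u|^2\le9|U|$. Extend $a$ to any $\kappa$–law on $\mathbb R^n$, and $u$ to any element of $H^1$ with $\|\nabla u\|\le3$. The estimates that follow are uniform in these extensions.

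Let $z$ be born at a node $\alpha$ of depth $k$. Write $\ell:=\ell_{k+1}$ and $\chi:=\chi_\alpha$, and let $\ell\le t\le2\ell$. Put
$$v:=u+f^z,\qquad g:=g^z-g^{z_0},\qquad e:=(u_t-u)/\ell,\qquad e':=f^z/\ell.$$
By (5.3.1), $g=a(\nabla v)+o(1)$ in $L^2(U_\alpha)$. By (2.1.2), $e$ and $\nabla u_t$ are bounded in $L^2$. By Lemma 5.2(b), uniformly,
$$e'=s^J\chi R_\alpha(x_1/\ell)e_1+o(1).$$
Test the equation $(u_t-u)/t^2=\operatorname{div}(a(\nabla u_t)-g)$ with $\chi^2(u_t-v)=\ell\chi^2(e-e')$. Since $\ell|\nabla\chi|=o(1)$, we obtain, with norms in $L^2(U_\alpha)$,
$$\gamma\|\chi\nabla(u_t-v)\|^2\le\|e\|\|e'\|+o(1).\tag{5.3.2}$$
Next multiply the first component of $e'-e=(v-u_t)/\ell$ by $\chi R_\alpha(x_1/\ell)$, and integrate by parts using a periodic primitive of $R_\alpha$. This gives
$$s^J|U_\alpha|^{1/2}\le C\big(\|e\|+\|\chi\nabla(u_t-v)\|\big)+o(1).$$
Since $\|e'\|\le s^J|U_\alpha|^{1/2}+o(1)$, this and (5.3.2) imply that $\|e\|^2\ge cs^{2J}|U_\alpha|$ for large $M$. Here $c$ depends only on $\kappa$.

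Sum over the nodes at which an $i$th birth occurs. By Lemma 5.2(c,d), for large $M$,
$$K_u(t)^2\ge c\,c_0s^{2J}|U|\qquad\big(\ell_{k_i+1}\le t\le2\ell_{k_i+1},\ \ 1\le i\le N^J/2\big).$$
These intervals are disjoint. So, for large $J$, and then large $M$,
$$\int_0^1K_u(t)^p\,\frac{dt}t\ge c'|U|^{p/2}(Ns^p)^J,\tag{5.3.3}$$
where $c'>0$ is independent of $J$.

Finally, choose disjoint cubes $U^1,U^2,\dots$ in the unit cube. Since $Ns^p>1$, we can perform the construction in $U^j$ so that the right hand side of (5.3.3) is at least $j$. Put $a(x,\xi):=\xi$ and $u:=0$ outside these cubes. Then $u\in H^1$ and $\|\nabla u\|\le3$, so (5.3.3) applies for every $j$. □

## 6. Large dimensions

Our first application of Theorem 5.3 uses a binary counter whose digits are written in random directions.

**Theorem 6.1.** *Let $mn\ge4$, $L:=\lfloor\frac12\sqrt{mn}\rfloor$ and $1\le p<L/\log_2(32L)$. Then there is a law for which $D(S_F)\not\subset B_p(S)$. In particular, for every finite $p$ there is such a law with $m=1$, and also one with $n=1$.*

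*Proof.* Since $mn\ge4L^2$, we can choose $L$ disjoint blocks of $2L$ matrix entries, each block lying in a single row or in a single column. Let $\bar e_i$ be the mean of the $2L$ matrix units in block $i$. For each binary word $w$ of length $i-1<L$, let $e_w$ be a uniformly chosen matrix unit of block $i$. All these choices are independent.

For $k\in\{0,1\}^L$, write $k|i:=(k_1,\dots,k_{i-1})$ and
$$\xi_k:=\sum_{i\colon k_i=0}(\bar e_i-e_{k|i}),\qquad\eta_k:=\sum_{i\colon k_i=1}e_{k|i},\qquad z_k:=L^{-1/2}(\xi_k,\eta_k).$$
The particles are the conditional expectations of the $z_k$, born in lexicographic order. We reveal $e_w$, by a sequence of binary choices, after the births of the words beginning with $w0$ and before those of the words beginning with $w1$.

When $k$ is born, $\eta_k$ is known and $\xi_k$ has conditional mean zero. At each step, the increments of all the living particles are multiples of $(\xi',0)$, for one matrix $\xi'$ supported in a block. Such a matrix has rank one, so (5.1.1) holds. We have a laminate of mass $2^L$, with $|z_k|\le1$.

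If $k\ne l$ then
$$L\,q(z_k-z_l)=\sum_{i\colon k_i\ne l_i}\Big(e_{k|i}\cdot e_{l|i}-\frac1{2L}\Big)\ge\frac12,$$
since $k|i=l|i$ at the first index where $k_i\ne l_i$. Now $\rho_1(z)\ge2q(z)/|z|$ when $q(z)>0$, so $\rho_1(z_k-z_l)\ge1/(2L)$. The laminate is therefore $(\kappa,\delta)$–separated, with $\kappa:=1-1/(12L)$ and $\delta:=1/(4L)$. Since $2^L>(32L)^p$, the result follows from Theorems 5.3 and 2.2. □

## 7. The case $mn\ge3$

In this section, $C$ and $c$ are absolute constants. Let $I\in\mathbb N$ and $b:=I^{-1/2}$. Let $\varepsilon_j^1,\varepsilon_j^2,\varepsilon_j^3$ $(0\le j<I)$ be independent random signs, and put
$$y_j:=b\sum_{i<j}(\varepsilon_i^1,\varepsilon_i^2)\in b\mathbb Z^2,\qquad M_I:=\mathbb E\,\sup_\psi\ b\sum_{j<I}\varepsilon_j^3\,\psi(y_j).$$
The supremum is over the $1$–Lipschitz functions $\psi\colon\mathbb R^2\to[-1,1]$.

In the next proof we add bumps scale by scale, and stop where the gradient becomes large. This device comes from [1].

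**Lemma 7.1.** *$M_I\to\infty$ as $I\to\infty$.*

*Proof.* Let $\mu$ be the occupation measure of a planar Brownian motion up to time $1$. Given $\mu$, let $W$ be the centered Gaussian process on $L^2(\mu)$ whose covariance is the inner product. By Donsker's theorem and the central limit theorem, the sums $b\sum\varepsilon_j^3\psi(y_j)$ converge in law to $W(\psi)$, jointly for any finite set of bounded Lipschitz $\psi$. So it suffices to find random functions $\psi$, taking finitely many values, with $|\psi|\le1$, $|\nabla\psi|\le2$ and $\mathbb EW(\psi)$ arbitrarily large.

For a square $Q$ of the grid of side $r_j:=5^{-j}$ $(j\ge1)$, let $Q^+$ be its central child and $Q^-$ a corner child. Fix a smooth bump $\phi$, supported in the central $3\times3$ block of the unit square and equal to a positive constant on the central child. We take $\phi$ so small that $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are bounded by $1$. Let $\phi_Q$ be $\phi$ transported to $Q$, and put
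$$g_Q:=\mathbb E_\mu[\phi_Q\mid\text{generation }j+1]-\mathbb E_\mu[\phi_Q\mid\text{generation }j].$$
The functions $g_Q$ are orthogonal in $L^2(\mu)$, and $g_Q\perp\phi_Q-g_Q$. We claim that, summing over generation $j$,
$$\mathbb E\sum\nolimits_Q\|g_Q\|_{L^2(\mu)}\ge\frac c{r_j\sqrt j}.\tag{7.1.1}$$

Let $m_Q:=\mu(Q^+)\mu(Q^-)$. The formula for a variance as a double integral gives $\mu(Q)\|g_Q\|^2\ge cm_Q$. Since $m_Q\le\mu(Q)^2$, it follows that $m_Q\le C\|g_Q\|^{2/5}\mu(Q)^{9/5}$. By Hölder's inequality,
$$\mathbb E\sum m_Q\le C\Big(\mathbb E\sum\|g_Q\|\Big)^{2/5}\Big(\mathbb E\sum\mu(Q)^3\Big)^{3/5}.$$
At each time in $[\frac14,\frac12]$, the motion lies in some $Q^+$ with probability at least $c$. Given its position there, it lies in $Q^-$ after a further time $t\ge r_j^2$ with probability at least $cr_j^2/t$. Integrating over $r_j^2\le t\le\frac12$ gives $\mathbb E\sum m_Q\ge cjr_j^2$. From any starting point, the expected time spent in a given $Q$ before time $1$ is at most $Cjr_j^2$. So, by the Markov property, $\mathbb E\sum\mu(Q)^3\le C(jr_j^2)^2$. This proves (7.1.1).

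Fix $J$ and $\lambda_1,\dots,\lambda_J>0$ with $\sum\lambda_j^2=\frac1{16}$. Given $\mu$, the variables $\sigma_Q:=\operatorname{sign}W(g_Q)$ are independent and symmetric. For $Q$ of generation $j$, let $\psi_Q:=\lambda_jr_j\sigma_Q\phi_Q$. Let $G_j$ be the gradient of the sum of the $\psi_Q$ over the generations less than $j$. On a square of generation $j$, the oscillation of $G_j$ is at most $\sqrt2\sum_{i<j}\lambda_i5^{i-j}<\frac12$.

Call $Q$ *active* if $|G_i|\le1$ at the center of $Q'$ whenever $Q'\supset Q$ is a square of generation $i\ge1$. Let $\psi$ be the sum of the $\psi_Q$ over the active squares of generation at most $J$ in a large box with integer vertices. By considering the last active square containing a given point, we see that $|\nabla\psi|\le2$. Clearly $|\psi|\le1$.

Kolmogorov's inequality, applied to the $G_i$ at the center of $Q$, shows that $Q$ is active with conditional probability at least $\frac34$. Given $\mu$, the variable $W(g_Q)$ is independent of $W(\phi_Q-g_Q)$ and the signs of the strict ancestors of $Q$, taken together. Hence
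$$\mathbb E\big[1_{Q\text{ active}}\,\sigma_QW(\phi_Q)\mid\mu\big]\ge\tfrac34\sqrt{2/\pi}\,\|g_Q\|.$$
For a large enough box, (7.1.1) gives $\mathbb EW(\psi)\ge c\sum_j\lambda_j/\sqrt j$. With $\lambda_j$ proportional to $1/\sqrt j$, this is at least $c\sqrt{\log J}$. □

We now convert the divergence in Lemma 7.1 into a separated laminate of large mass. The third dimension supplies the transience that keeps the particles apart.

**Theorem 7.2.** *Let $mn\ge3$ and $0<\kappa<1$. Then there are $p>2$ and a $\kappa$–law for which $D(S_F)\not\subset B_p(S)$.*

*Proof.* Fix a large $I$, and choose a maximizer in the definition of $M_I$ for each value of the signs. Compose it with the piecewise linear $2$–Lipschitz map that, in each coordinate, collapses $[ib-\frac b4,ib+\frac b4]$ to $ib$ $(i\in\mathbb Z)$. We obtain a random $2$–Lipschitz function $\psi$, with $|\psi|\le1$. It agrees with the maximizer on $b\mathbb Z^2$, and is constant on each square $y+[-\frac b4,\frac b4]^2$, $y\in b\mathbb Z^2$.

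*The particles.* We reveal the signs in $I$ stages. During stage $j$, a martingale $x=(x_1,x_2,x_3)$ travels from $0$ to a vertex of $[-1,1]^3$ by binary steps. A step *of type $i$* changes only $x_i$. We specify the steps below.

Every multiaffine function of $x$ is a martingale. So the final vertex is uniformly distributed given the past, and we take it to be $(\varepsilon_j^1,\varepsilon_j^2,\varepsilon_j^3)$. Let $t$ count the steps, put $X_t:=y_j+b(x_1,x_2)$, and let $\psi_t$ be the conditional expectation of $\psi$ at time $t$.

Identify $\mathbb R^3$ with the span of three distinct matrix units in $E$. If $n\ge2$, choose the third in a column containing neither of the others. The normal at a step of type $i$ is the coordinate vector belonging to the column of the $i$th unit. Let $T_t$ be the sum, up to time $t$, of the increments of $\psi_t$ at those steps whose normal is that of type $3$. These are all the steps if $n=1$, and just the steps of type $3$ if $n\ge2$.

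A particle born at time $\tau$ has *base* $y:=X_\tau$ and *label* $T_\tau(y)$. It is defined, for $t\ge\tau$, by
$$\xi_t:=\Big(y-X_t,\ \tfrac\kappa2\big(T_\tau(y)-T_t(y)\big)\Big),\qquad\eta_t:=\xi_t+\Big(X_t,\ \tfrac\kappa2\psi_t(y)\Big).$$
At each step, $\xi$ changes only in the column of the normal, and $\eta$ changes only outside that column. So (5.1.1) holds.

If two particles have bases $y\ne y'$ then
$$\rho_\kappa(z-z')\ge2\kappa|y-y'|-\kappa|y-y'|=\kappa|y-y'|.$$
If they have the same base then $\rho_\kappa(z-z')$ is $\kappa^2$ times the distance between their labels. Let $K$ be a multiple of $32$, very large in terms of $I$, and put $\delta:=b/K$. We will keep the bases in $\delta\mathbb Z^2$, and keep labels with a common base at least $\delta$ apart. Then, at all times,
$$\rho_\kappa(z-z')\ge\kappa^2\delta.\tag{7.2.1}$$

*One stage.* Condition on the past at the start of stage $j$. During the stage, $\psi_t(y_j)=V(x)$ for a multiaffine polynomial $V$. Put $f(x_1,x_2):=\partial_3V$. Then $|f|\le1$ on $[-1,1]^2$, and
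$$f(0)=\pi_j:=\mathbb E\big[\varepsilon_j^3\psi(y_j)\mid\text{past}\big].$$
While $(x_1,x_2)\in[-\frac14,\frac14]^2$, we have $T_t(X_t)=T_t(y_j)$.

The maximum $A$ of $|f|$ on $[-\frac14,\frac14]^2$ is attained at a corner, and $|\partial_1f|,|\partial_2f|\le4A$ on this square. So $|f|\ge A/2$ on the subsquare $\Sigma$ of side $\frac1{16}$ at that corner. We first move $x_1$ and $x_2$ to $\pm\frac7{32}$. With probability $\frac14$, this takes us to the center of $\Sigma$. If it does not, or if $\lambda:=\lfloor A/(2b)\rfloor$ is zero, we finish the stage by moving each coordinate to $\pm1$.

Otherwise, we perform *rounds*. In round $r$, each of $x_1$ and $x_2$ first moves by $\pm1/K$. Let $v_r$ be the value of $T_t(y_j)$ after these two moves. Then $x_3$ moves as follows. From displacement $i/(\lambda K)$, starting with $i=0$, it goes either to $(i+1)/(\lambda K)$ or to $-1/K$, with the probabilities that make it a martingale. The round ends when the displacement is $\pm1/K$.

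The final displacement is $\sigma_r/K$, where $\sigma_r$ is a fair sign independent of the past. If $\sigma_r=1$ then the $\lambda$ positions $i=0,\dots,\lambda-1$ have all been visited. The corresponding values of $T_t(y_j)$ lie within $A/K$ of $v_r$, and are at least $A/(2\lambda K)\ge\delta$ apart.

We perform $R_0:=\lfloor10^{-4}K^2\rfloor$ rounds, stopping early if a round ends with $(x_1,x_2)\in\partial\Sigma$ or $|x_3|=1$. We then finish the stage as before. By Kolmogorov's inequality, the probability of stopping early is at most $\frac14$.

Let $R$ be a large absolute integer. Call $r$ *eligible* if it is a multiple of $R$ and $R_0/2\le r\le R_0$. An eligible round is *free* if it is performed, and no earlier particle with the current base has its label within $2A/K$ of $v_r$. In a free round, a particle is born at each of the positions $i<\lambda$ that is visited. There are no other births. This ensures (7.2.1).

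We claim that, once the rounds have begun, each eligible round is free with probability at least $\frac14$. Regard the planar moves and the $\sigma_r$ as initial parts of infinite independent sequences. Fix planar moves that stay in $\Sigma$ up to round $r$. Then $v_r$ is given by an affine function of $\sigma_1,\dots,\sigma_{r-1}$ whose coefficients have modulus at least $A/(2K)$. Indeed, the coefficient of $\sigma_{r'}$ is $f/K$, evaluated at the position in round $r'$ if $n\ge2$, and at the position in round $r$ if $n=1$.

We use the Littlewood–Offord inequality of Erdős [13]: a sum of $k$ independent signs, with coefficients of modulus at least $\alpha$, lies in a given interval of length $\alpha$ with probability at most $C/\sqrt k$. A conflict with a particle born in round $r-kR$ requires the planar walk to return after $kR$ rounds, and also requires $|v_r-v_{r-kR}|\le3A/K$. Its probability is therefore at most $C(kR)^{-1}(kR)^{-1/2}$. The sum over $k\ge1$ is at most $\frac14$ if $R$ is large.

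At most $IR_0/b$ particles come from earlier stages. In the same way, each causes a conflict with probability at most $CR_0^{-3/2}$. Their total contribution is at most $\frac14$ if $K$ is large. This proves the claim.

A free round produces at least $\lambda/2$ particles on average, and $A\ge|\pi_j|$. So the number $n_j$ of births in stage $j$ satisfies
$$\mathbb E[n_j\mid\text{past}]\ge cK^2\lambda\ge c\,\delta^{-2}\big(\tfrac12b\pi_j-b^2\big),\qquad n_j\le K^2/b=b\,\delta^{-2}.\tag{7.2.2}$$

*Stopping.* It remains to make the particles bounded. For almost every $y$, $T_t(y)$ and $\nabla T_t(y)$ are transforms of the bounded martingales $\psi_t(y)$ and $\nabla\psi_t(y)$ by predictable multipliers in $\{0,1\}$. Such transforms are bounded in $L^4$ by Burkholder's theorem [8]. Doob's inequality and the embedding of $W^{1,4}$ of a disc in $L^\infty$ then give
$$\mathbb E\,\max_t\ \sup_{|y|\le3}|T_t(y)|^4\le C.$$
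Also, $\mathbb P(\max_t|X_t|>3)\le\frac29$. So there is an absolute constant $\Lambda$ such that, with probability at least $\frac12$, we have $|X_t|\le3$ and $\sup_{|y|\le3}|T_t(y)|\le\Lambda$ for all $t$.

Cut the tree off at the first violation of these bounds, allowing no birth at that time. A single step changes $X_t$ and $T_t(y)$ by at most $2$. So all the particles now satisfy $|z|\le\Lambda'$, for an absolute constant $\Lambda'\ge1$.

Let $j^*$ be the stage in which the violation occurs, with $j^*:=I-1$ if there is none. We compute with the uncut process. By the Markov property, translation invariance and Jensen's inequality,
$$\mathbb E\ b\sum\nolimits_{j>j^*}\varepsilon_j^3\psi(y_j)\le\mathbb P(j^*<I-1)\,M_I\le\tfrac12M_I.$$
The event $\{j\le j^*\}$ is known at the start of stage $j$. Hence $\mathbb E\,b\sum_{j\le j^*}\pi_j\ge\frac12M_I$. By (7.2.2), the mass of the cut tree is at least
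$$\mathbb E\Big[\sum\nolimits_{j\le j^*}n_j-n_{j^*}\Big]\ge\delta^{-2}(cM_I-C).$$

After dividing the particles by $\Lambda'$, we have a $(\kappa,\delta')$–separated laminate, with $\delta':=\kappa^2\delta/\Lambda'$. By Lemma 7.1, we can choose $I$, and then $K$, so that its mass exceeds $(8/\delta')^2$. The mass then exceeds $(8/\delta')^p$ for some $p>2$, and the result follows from Theorems 5.3 and 2.2. □

**Corollary 7.3.** *Let $m,n\ge1$. Then $D(S_F)\subset B_p(S)$ for every law and every $p>2$ if, and only if, $mn\le2$.*

*Proof.* Combine Theorems 4.3 and 7.2. □

**Remark 7.4.** Three questions are not settled here.

(a) We do not know whether Theorem 4.3 holds with $p=2$ for every law when $mn=2$.

(b) For $mn\ge3$, we have given only lower bounds for the exponents that are valid for all laws.

(c) We have not treated the opposite inclusions $B_p(S)\subset D(S_F)$. For linear laws, the case $p=2$ follows by applying Kato's estimate to the adjoint, but that argument is not available for nonlinear laws.
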